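\documentclass[a4paper,DIV=11,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rkhs}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pop}{\mathcal{P}}
\newcommand{\Phat}{\hat{\mathcal{P}}}
\newcommand{\Kop}{\mathcal{K}}
\newcommand{\Cxx}{\mathcal{C}_{XX}}
\newcommand{\Cyx}{\mathcal{C}_{YX}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mmd}{\operatorname{MMD}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Kernel Ambiguity Tubes from One Telescoping Sum and a Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits a question treated by Zhu in 2023: how fast does an
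ambiguity ball in the maximum mean discrepancy (MMD) grow under a learned
kernel Perron--Frobenius operator? Zhu's answer consists of an oracle
bound, a computable bound, and a corollary. As printed, all three omit one
summand and are false. We restore the summand and derive all three from a
single displayed estimate. The computable bound needs no estimate of its
own, because it follows from the oracle bound by exchanging the two
operators. The telescoping step is classical, and our simplification is
confined to this reduction. An Ornstein--Uhlenbeck example attains the
corrected bounds at every horizon, so none of their coefficients can be
lowered.
\end{abstract}

\section{Introduction}

Our aim is a short and complete proof of the multistep propagation theorem
for kernel ambiguity sets, that is, of Propositions~3.1 and~3.2 and
Corollary~3.3 in~\cite{zhu2023}. The theorem addresses the following task.

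\begin{problem}[Multistep propagation]
\label{prob}
A learned operator and its population counterpart are each applied $T$
times, starting from two embedded distributions. Bound the MMD between the
outcomes in terms of the initial MMD and the one-step operator error.
\end{problem}

Distributionally robust optimization over an MMD ball~\cite{zhu2021} needs
a radius as input. A solution of Problem~\ref{prob} supplies one at each
time, and the resulting balls form an \emph{ambiguity tube} around the
predicted path. The bounds of~\cite{zhu2023} are stated there without
proof, and they have to be corrected before they can be proved.

\begin{example}
\label{ex:one-step}
Start both paths at the embedding $k(x,\cdot)$ of a known state $x$, and
take $T=1$. The initial error is zero, and the sums $\sum_{i=1}^{T-1}$
in~\cite[(12)--(14)]{zhu2023} are empty. The printed bounds then say that
the learned and population operators agree on $k(x,\cdot)$. These
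functions span a dense subspace. Hence, whatever the kernel, the bounds
fail for some $x$ unless the operator has been learned without error.
\end{example}

The sums should start at $i=0$. This appears to be a misprint, since
Algorithm~1 of~\cite{zhu2023} does contain the missing term. We make two
contributions.

\paragraph*{1}
We prove the corrected theorem for arbitrary initial embeddings and
horizons, with no contraction assumption and no appeal to an outside
result (Section~\ref{sec:proof}). The proof suggested by Zhu's algorithm
would derive a one-step recursion, solve it, eliminate the unknown path to
get a second recursion, and solve that too. We use one telescoping sum and
then exchange the two operators. The gain is modest. For the oracle bound
taken alone, our argument is the classical telescoping proof
(Section~\ref{sec:related}), and we have not found a shorter one.

\paragraph*{2}
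We show that the correction gives away nothing. Under all standing
assumptions of~\cite{zhu2023}, there is an event of positive probability
on which the corrected bounds are equalities, and the printed ones fail,
for every $T\ge1$ (Section~\ref{sec:ou}).

\section{Preliminaries}
\label{sec:prelim}

\subsection{Embedded evolution operators}

Let $(X_s)_{s\ge0}$ be a time-homogeneous Markov process with invariant
probability measure $\mu$, and fix a lag $t>0$. Let $k$ be a measurable
positive definite kernel with separable reproducing kernel Hilbert space
$\rkhs$ and feature map $\Phi(x)=k(x,\cdot)$. Assume that
$\kappa^2:=\int k(x,x)\,\mathrm d\mu(x)<\infty$. We write $\|\cdot\|$ for
the norm of $\rkhs$ and for operator norms, and we put
$(f\otimes g)h=\langle g,h\rangle f$. With $X_0\sim\mu$, the covariance
operators are
\[
  \Cxx=\mathbb E[\Phi(X_0)\otimes\Phi(X_0)],\qquad
  \Cyx=\mathbb E[\Phi(X_t)\otimes\Phi(X_0)].
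\]
Averaging instead over samples $(x_j,y_j)_{j=1}^m$ of $(X_0,X_t)$ gives
$\hat{\mathcal C}_{XX}$ and $\hat{\mathcal C}_{YX}$. For $\lambda>0$, the
population and learned operators~\cite{song2009,klus2020} are
\[
  \Pop=\Cyx(\Cxx+\lambda\Id)^{-1},\qquad
  \Phat=\hat{\mathcal C}_{YX}(\hat{\mathcal C}_{XX}+\lambda\Id)^{-1}.
\]
They are denoted $\Pop^t_{\rkhs,\lambda}$ and $\Phat^t_{\rkhs,\lambda}$
in~\cite{zhu2023}. Both are bounded and linear, and the proof of the
theorem uses nothing else about them.

\subsection{Embedded paths and their MMD}

A distribution $p$ is embedded as $\mathcal Ep=\int\Phi\,\mathrm dp$, and
the MMD is the distance between embeddings in $\rkhs$. Given initial
distributions $p_0$ and $q_0$, let $v_0=\mathcal Ep_0$, and let
$u_0=\hat{\mathcal E}q_0\in\rkhs$ be any estimate of the embedding of
$q_0$. Define
\[
  u_n=\Phat^{\,n}u_0,\qquad v_n=\Pop^nv_0,\qquad d_n=\|u_n-v_n\|.
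\]
In the notation of~\cite{zhu2023}, we have
$u_n=\hat{\mathcal E}\hat q_n$, $v_n=\mathcal Ep_n$, and
$d_n=\mmd(\hat{\mathcal E}\hat q_n,\mathcal Ep_n)$.

\section{Propagating MMD ambiguity sets by telescoping and symmetry}

\subsection{The multistep bounds}

Let $T\ge1$ be an integer, read $0^0$ as $1$, and set
\[
  E:=\|\Phat\|,\qquad F:=\|\Phat-\Pop\|.
\]
The next three statements are Zhu's, with the summand $i=0$ restored.

\begin{proposition}[Oracle bound]
\label{prop:oracle}
For all $u_0,v_0\in\rkhs$,
\begin{equation}
  \label{eq:oracle}
  d_T\le E^Td_0+\sum_{i=0}^{T-1}E^iF\,\|v_{T-1-i}\|.
\end{equation}
\end{proposition}

The population path $(v_n)$ is not observed. The second bound involves the
predicted path in its place.

\begin{proposition}[Computable bound]
\label{prop:computable}
For all $u_0,v_0\in\rkhs$,
\begin{equation}
  \label{eq:computable}
  d_T\le(E+F)^Td_0+\sum_{i=0}^{T-1}(E+F)^iF\,\|u_{T-1-i}\|.
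\end{equation}
\end{proposition}

\begin{corollary}
\label{cor:same}
If both paths start from the same embedding $u_0=v_0$, then
\begin{equation}
  \label{eq:same}
  d_T\le\sum_{i=0}^{T-1}(E+F)^iF\,\|u_{T-1-i}\|.
\end{equation}
\end{corollary}

\subsection{Proof of the three bounds}
\label{sec:proof}

\begin{proof}
Go from $v_T$ to $u_T$ through the points
\[
  v_T,\quad \Phat v_{T-1},\quad \Phat^{\,2}v_{T-2},\quad\dots,\quad
  \Phat^{\,T}v_0,\quad \Phat^{\,T}u_0=u_T .
\]
Since $v_{T-i}=\Pop v_{T-1-i}$, the triangle inequality gives
\begin{equation}
  \label{eq:chain}
  d_T\le\bigl\|\Phat^{\,T}(u_0-v_0)\bigr\|
  +\sum_{i=0}^{T-1}\bigl\|\Phat^{\,i}(\Phat-\Pop)v_{T-1-i}\bigr\|.
\end{equation}
Each term is at most the corresponding term of~\eqref{eq:oracle}, which
proves Proposition~\ref{prop:oracle}.

This holds for any two bounded operators, so we may exchange $(\Phat,u_0)$
with $(\Pop,v_0)$. The exchange preserves $d_0$, $d_T$ and $F$, turns
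$v_n$ into $u_n$, and turns $E$ into $\|\Pop\|\le E+F$. This
gives~\eqref{eq:computable}, and~\eqref{eq:same} is the case $d_0=0$.
\end{proof}

\subsection{The ambiguity tube}

Algorithm~1 of~\cite{zhu2023} takes a radius $\rho_0$ and an estimate
$\delta$ of $F$, and computes
\[
  \rho_{n+1}=(E+\delta)\rho_n+\delta\|u_n\|.
\]
This is Horner's rule for the right-hand side of~\eqref{eq:computable},
with $\rho_0,\delta$ in place of $d_0,F$. So $d_T\le\rho_T$ for all $T$
whenever $d_0\le\rho_0$ and $F\le\delta$. In particular, any confidence
level that is valid for these two inequalities jointly is valid for the
whole tube, without a union bound over time.

\section{An exactly solvable example}
\label{sec:ou}

\subsection{One-step operators}

We use the process from the experiments of~\cite{zhu2023},
\[
  \mathrm dX_s=-X_s\,\mathrm ds+\sqrt2\,\mathrm dW_s,\qquad
  \mu=\mathcal N(0,1),
\]
with the kernel $k(x,y)=xy$. This is a Langevin equation whose invariant
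measure satisfies the Gaussian Poincar\'e inequality. Moreover $\kappa=1$,
and $\rkhs=\{x\mapsto cx:c\in\R\}$ injects into $L^2_\mu$. Thus
Assumptions~1--3 of~\cite{zhu2023} hold.

Identify $\rkhs$ with $\R$, so that $\Phi(x)=x$. Since
$\mathbb E X_0^2=1$ and $\mathbb E[X_tX_0]=e^{-t}$, the operators $\Phat$
and $\Pop$ are multiplication by
\[
  a=\frac{\frac1m\sum_jx_jy_j}{S+\lambda}
  \qquad\text{and}\qquad
  b=\frac{e^{-t}}{1+\lambda},
  \qquad\text{where } S=\frac1m\sum_jx_j^2 .
\]
Fix any $m\ge1$ and $t,\lambda>0$, and draw the pairs $(x_j,y_j)$
independently. Their joint density is positive on $\R^{2m}$, so the event
\[
  \Omega=\bigl\{0<x_j<\tfrac12\ \text{ and }\ 0<y_j<e^{-t}x_j
  \ \text{ for all }j\bigr\}
\]
has positive probability. On $\Omega$ we have $S<1$, and hence
$0<a<e^{-t}S/(S+\lambda)<b$. Therefore $E=a$, $F=b-a$ and $E+F=b$.

\subsection{Multistep prediction error}

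Take $p_0=q_0=\mathcal N(1,1)$, whose density with respect to $\mu$ is
$e^{x-1/2}$. Then $v_0=1$. The empirical embedding
of~\cite[Definition~2.5]{zhu2023} is
$u_0=\frac1m\sum_je^{x_j-1/2}x_j$, which lies in $(0,\frac12)$ on
$\Omega$. So $d_T=b^Tv_0-a^Tu_0$ on $\Omega$. By the identity
$(b-a)\sum_{i=0}^{T-1}a^ib^{T-1-i}=b^T-a^T$, the right-hand sides
of~\eqref{eq:oracle} and~\eqref{eq:computable} are
\[
  a^T(v_0-u_0)+(b^T-a^T)v_0
  \qquad\text{and}\qquad
  b^T(v_0-u_0)+(b^T-a^T)u_0 .
\]
Both equal $d_T$. With the exact initial embedding $u_0=v_0=1$, the same
computation gives equality in~\eqref{eq:same}.

In each case all terms of the bound are strictly positive, so lowering any
coefficient makes the bound false. In particular, the printed versions,
which omit $i=0$, fail on $\Omega$ for every $T\ge1$. The example also
shows that the corollary must be read with $u_0=v_0$. Equality of $p_0$
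and $q_0$ is not enough when one of them is embedded empirically.

\subsection{Further related works}
\label{sec:related}

The formulation of the bounds and the tube algorithm are due to
Zhu~\cite{zhu2023}. The chain of points behind~\eqref{eq:chain} is known
in numerical analysis as Lady Windermere's fan. It is also familiar there
that local errors can be transported by either the exact or the
approximate dynamics~\cite[Section~II.3]{hairer1993}, and our exchange of
operators is an instance of that choice.

For Markov chains, the same telescoping underlies the perturbation bounds
of Mitrophanov~\cite{mitrophanov2005} and of Rudolf and
Schweizer~\cite[(3.3)]{rudolf2018}. The closest use in the MMD setting is
by Inzerilli et al.~\cite[Theorem~1]{inzerilli2023}, who telescope powers
of deflated Koopman estimators to obtain forecasts with time-uniform
error.

Among recent works, Bakhtiaridoust et
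al.~\cite[Lemmas~1 and~2]{bakhtiaridoust2026} obtain tubes for Lipschitz
predictors by deriving and then solving a one-step recursion. Conradie et
al.~\cite{conradie2026} give multistep bounds for the projection error in
Koopman and Perron--Frobenius mode decompositions. We know of no earlier
record of the missing summand in~\cite{zhu2023}.

\section{Discussion and future works}

The oracle and computable bounds come from one inequality, read in two
directions. The exchange also keeps the powers $\Pop^i$ intact until the
last step. Appendix~\ref{app} uses this to replace the factors $(E+F)^i$
by summable weights.

As in~\cite{zhu2023}, the reference path is generated by the regularized
operator $\Pop$. The tube therefore accounts for the initial error and the
sampling error. A tube for the actual law of $X_{Tt}$ would also need a
bound on the regularization bias, which we leave open.

\appendix

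\section{A computable bound with summable weights}
\label{app}

This appendix is not needed for the main proof. It combines the invariance
of $\mu$ with spectral estimates that are standard for Tikhonov
regularization, see, e.g., \cite{caponnetto2007}.

\begin{proposition}
In the setting of Section~\ref{sec:prelim}, put
$r=\kappa^2/(\kappa^2+\lambda)<1$, $w_0=1$, and
\[
  w_i=\min\Bigl\{(E+F)^i,\ \frac{\kappa}{2\sqrt\lambda}\,r^{\,i-1}\Bigr\},
  \qquad i\ge1.
\]
Then $\sum_iw_i<\infty$, and for all $T\ge1$,
\[
  d_T\le w_Td_0+\sum_{i=0}^{T-1}w_iF\,\|u_{T-1-i}\|.
\]
\end{proposition}

\begin{proof}
Summability follows from $r<1$. By~\eqref{eq:chain} with the operators
exchanged, it suffices to show $\|\Pop^i\|\le w_i$ for $i\ge1$. We already
know that $\|\Pop^i\|\le(E+F)^i$.

Let $\iota\colon\rkhs\to L^2_\mu$ be the inclusion. Since
$f(x)^2\le k(x,x)\|f\|^2$, we have $\|\iota\|\le\kappa$. The Koopman
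operator $\Kop f(x)=\mathbb E[f(X_t)\mid X_0=x]$ has norm at most $1$ on
$L^2_\mu$, by Jensen's inequality and invariance. The reproducing property
gives $\Cxx=\iota^*\iota$ and $\Cyx=\iota^*\Kop^*\iota$. With
$R=\iota(\Cxx+\lambda\Id)^{-1}$, we get $\Pop=\iota^*\Kop^*R$, and so
\[
  \Pop^i=\iota^*\Kop^*(R\iota^*\Kop^*)^{i-1}R .
\]
The spectrum of $\Cxx$ lies in $[0,\kappa^2]$. Hence
\begin{align*}
  \|R\|^2&=\|\Cxx(\Cxx+\lambda\Id)^{-2}\|
  \le\sup_{s\ge0}\frac{s}{(s+\lambda)^2}=\frac1{4\lambda},\\
  \|R\iota^*\|&=\|\iota(\Cxx+\lambda\Id)^{-1/2}\|^2
  =\|\Cxx(\Cxx+\lambda\Id)^{-1}\|\le r .
\end{align*}
Multiplying the norms gives
$\|\Pop^i\|\le\kappa\,r^{\,i-1}/(2\sqrt\lambda)$.
\end{proof}

\end{document}
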